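# On the Supports That Allow Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shifting or reflecting a signal does not change its Fourier magnitudes, so a known support that is nearly invariant under one of these operations cannot make phase retrieval robust. We show that, for i.i.d. Gaussian signals on supports whose normalized additive energy tends to zero, there is no other obstruction. In this setting the standard semidefinite relaxation is robust whenever any method is.**

More precisely, let the support be an arbitrary set of $k$ points with additive energy $\varepsilon k^3$. Let the signal have independent centered Gaussian entries whose variances are $O(1/k)$ and sum to one. Let $1-\theta$ be the largest fraction of its expected power that a nonzero shift or a reflection keeps inside the support. With high probability, every positive semidefinite matrix that fits the autocorrelation to within $\eta$ has trace $O((\eta+\varepsilon^{1/27})/\theta)$ outside the direction of the signal. For $\eta\le\theta$, the term $\eta/\theta$ is optimal on every sufficiently large support. The term in $\varepsilon$ disappears, making noiseless recovery exact, for complex signals if $\varepsilon\le c\theta^{12}/\log^{24}k$. It disappears for real signals if $\theta$ is bounded below, $\varepsilon$ is polynomially small and $k$ is large. For real signals, periodic grids are assumed to have dimension at most three.

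***Index Terms*—Phase Retrieval, Support Constraints, Semidefinite Relaxation, Additive Energy**

## I. Introduction

A diffraction experiment records the Fourier magnitudes of an object, or equivalently its autocorrelation. The missing phases are usually sought with the help of a known support, and the shape of that support matters. Symmetric supports cause iterative methods to stall between the object and its twin image [3], and translates of the object produce poorly conditioned directions [4]. Which supports allow robust recovery, and on which of them can it be done efficiently?

Jaganathan, Oymak and Hassibi [1], [2] analyzed a semidefinite program for this problem through the graph of differences that occur only once in the support. They obtained noiseless recovery for random supports of size $O(n^{1/2-\epsilon})$ in a signal of length $n$, and observed success far beyond this range. Unique differences also underlie the uniqueness results of [5], the stability results for Sidon sets in [6], and the quantitative bounds of Zhang and Zhang [7], which reach random supports of size of order $\sqrt n$. Local stability is known for denser random supports [7], [8]. There is also a well-developed theory of semidefinite recovery from random measurement vectors or several random masks [9]–[12], but it does not apply to one unmasked pattern.

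In this paper, we replace unique differences by two parameters. The *symmetry gap* $\theta$ is the smallest fraction of the signal that a nonzero shift or a reflection moves out of the support. The *normalized additive energy* $\varepsilon$ is the reciprocal of an effective oversampling ratio, and is about $k/n+2/k$ for a random support of size $k$. The support is deterministic and may overlap a shift of itself in, say, 99% of its points. For the Gaussian signals of Section II, we prove the following.

1. Every feasible point of the program has error $O((\eta+\varepsilon^{1/27})/\theta)$ at noise level $\eta$, with no factor depending on the dimension (Theorem IV.1).
2. For $\eta\le\theta$, the term $\eta/\theta$ is attained on every large support (Theorem III.1).
3. For i.i.d. entries and $\varepsilon\to0$, a robust estimator exists if and only if $\theta$ stays away from zero, and then the program provides one (Corollary IV.1).
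4. Suppose $\theta$ is bounded below and $k$ is large. Noiseless recovery is exact if $\varepsilon$ is polylogarithmically small (complex signals) or polynomially small (real signals) (Theorem IV.2). A small constant $\varepsilon$ is not enough in general (Proposition V.1).

The main proof smooths a bilinear form with Gaussian noise, an idea used by Latała [13] and in PAC-Bayesian bounds such as [14]. A bound that loses a constant factor would only handle small overlaps. We avoid this loss by using Talagrand's transportation inequality [15] with its sharp constant. For exact recovery we expand a least-squares dual certificate in a Neumann series, as in matrix completion [16], after preconditioning it to account for the large overlaps.

Section II sets up the problem, and Section III proves the lower bounds. Section IV analyzes the convex program. Section V gives examples and discusses the limits of the results.

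## II. Problem Setup

Let $G$ be a finitely generated abelian group. The choice $G=\mathbb Z_n$ gives the periodic problem of [1], and $G=\mathbb Z^d$ gives the oversampled problem. Integrals and the norms $\|\cdot\|_m$ refer to the uniform probability measure on the characters $\omega$ of $G$. Norms without a subscript are Euclidean or operator norms.

The known support is a set $S\subset G$ of $k\ge2$ points. Vectors indexed by $S$ are extended by zero, and $\hat h(\omega)=\sum_s h_s\omega(s)$.

The signal $x$ has independent centered Gaussian entries, either all real or all circular complex, with

$$E|x_s|^2=p_s,\qquad \sum_{s\in S}p_s=1,\qquad p_s\le\kappa/k. \tag{1}$$

The variances need not be known, and some may vanish. In the real case we assume that $2g=0$ has at most eight solutions in $G$. This holds for $\mathbb Z^d$ and for periodic grids of dimension at most three. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\kappa$.

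For a Hermitian matrix $X$ indexed by $S$ (real symmetric in the real case), put

$$\mathcal A(X)_d=\sum_{i-j=d}X_{ij},\qquad w_X(\omega)=\sum_d\mathcal A(X)_d\,\omega(d).$$

The autocorrelation is $a=\mathcal A(xx^*)$. We observe an arbitrary $\tilde a$ with $\|\tilde a-a\|\le\eta$. By Parseval's identity, $\|\mathcal A(X)-a\|=\|w_X-|\hat x|^2\|_2$. The error of $X\succeq0$ is measured by

$$\operatorname{err}(X)=\operatorname{tr}X-\frac{x^*Xx}{\|x\|^2}. \tag{2}$$

For $X=yy^*$, this is the squared distance from $y$ to the line through $x$. If $\operatorname{err}(X)=0$ and $\operatorname{tr}X=a_0$, then $X=xx^*$.

Let $\Lambda f=(\int f\,\overline{\omega(s)})_{s\in S}$, and define the Toeplitz operator $T(f)h=\Lambda(f\hat h)$. Then $\operatorname{tr}(T(f)X)=\int fw_X$. From $\|\hat h\|_\infty\le\sqrt k\|h\|$ and Hölder's inequality, for $m\ge2$ and real $f$,

$$\|\hat h\|_m\le k^{1/2-1/m}\|h\|,\qquad \|T(f)\|\le k^{1/m}\|f\|_m. \tag{3}$$

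For a random $Y$, write $\|Y\|_{(m)}=(E\|Y\|^m)^{1/m}$. We use four standard facts about a standard real Gaussian vector $\gamma$.

- **(F1)** If $f$ is $L$-Lipschitz, then $\Pr\{|f(\gamma)-Ef(\gamma)|>t\}\le2e^{-t^2/2L^2}$ [20].
- **(F2)** A random vector $\gamma'$ whose law has relative entropy $H$ with respect to that of $\gamma$ can be coupled with $\gamma$ so that $E\|\gamma'-\gamma\|^2\le2H$ [15].
- **(F3)** For matrices $A_u$ with dimensions at most $n$, and $m\ge1$, we have $\|\sum\gamma_uA_u\|_{(m)}\le C\sqrt{m+\log n}\,\max(\|\sum A_uA_u^*\|,\|\sum A_u^*A_u\|)^{1/2}$ [18].
- **(F4)** A polynomial $f$ of degree $l$ satisfies $\|f(\gamma)\|_{(m)}\le m^{l/2}\|f(\gamma)\|_{(2)}$ for $m\ge2$ [19].

## III. Obstacles to Robust Recovery

### A. Symmetry Gap and Additive Energy

The expected power kept inside $S$ by a shift or a reflection is

$$\rho(d)=\sum_{s\in S:\ s+d\in S}p_s,\qquad \rho'(t)=\sum_{s\in S:\ t-s\in S}p_s.$$

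The symmetry gap is

$$\theta=1-\max\Big(\max_{d\ne0}\rho(d),\ \max_t\rho'(t)\Big). \tag{4}$$

Let $r(d)=|S\cap(S+d)|$ and $r'(t)=|S\cap(t-S)|$. For i.i.d. entries, $\rho=r/k$ and $\rho'=r'/k$. The normalized additive energy is

$$\varepsilon=k^{-3}\sum_dr(d)^2=k^{-3}\sum_tr'(t)^2\ \ge\ 1/k. \tag{5}$$

Throughout, we set

$$\nu=\varepsilon^{1/3},\qquad D=\{d:r(d)>\nu k\},\qquad D'=\{t:r'(t)>\nu k\}.$$

By (5), $|D|,|D'|\le\nu k$. Also $D=-D$, and $0\in D$ when $\nu<1$.

**Lemma III.1.** *With probability at least $1-C/k$,*

$$\|\hat x\|_{12}\le C,\qquad \big|\|x\|^2-1\big|+\big|\|\hat x\|_4^4-2\big|\le Ck^{-1/8}. \tag{6}$$

*Proof:* Let $K(\omega)=E\hat x(\omega)^2$. In the complex case $K=0$. In the real case $K=\sum p_s\omega(2s)$, so $\|K\|_2^2\le8\kappa/k$. At each $\omega$ we have $E|\hat x|^2=1$, $E|\hat x|^4=2+|K|^2$ and $E|\hat x|^{12}\le C$.

By (3), $\|\hat x\|_m$ is a $\sqrt\kappa\,k^{-1/m}$-Lipschitz function of the standardized entries of $x$. By (F1), for each $m\in\{2,4,12\}$ it lies within $Ck^{-1/m}\sqrt{\log k}$ of $(E\|\hat x\|_m^m)^{1/m}$ with probability at least $1-1/k$. ■

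### B. Approximate Ambiguities

The following lower bounds need no assumption on the energy.

**Theorem III.1.** *If $k\ge C$, the following hold with probability at least $9/10$.*

*(i) For every $\eta>0$ there is $X\succeq0$ with $\|\mathcal A(X)-a\|\le\eta$ and $\operatorname{err}(X)\ge c\min(1,\eta/\theta)$.*

*(ii) If $\theta\le1/10$, there is a signal $x'$ on $S$ with $\|\mathcal A(x'x'^*)-a\|\le C\sqrt\theta$ and $\operatorname{err}(x'x'^*)\ge1/4$.*

*If the entries of $x$ are i.i.d., $x'$ can be defined so as to have the same law as $x$.*

*Proof:* If $\theta>1/10$, take $X=xx^*+\eta e_se_s^*$, where $e_s$ is the coordinate vector at a smallest entry of $x$. Then $\operatorname{err}(X)\ge\eta/2$, which proves (i).

Now let $\theta\le1/10$, and choose a shift or reflection attaining (4). Write $x=u+v$, where $u$ is the part that it keeps in $S$. Let $u'$ be the moved copy of $u$, conjugated in the case of a reflection, so that $|\hat u'|=|\hat u|$. Let $v'$ place the entries of $v$ on the remaining sites of $S$, in a fixed order.

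The quadratic form $x^*u'$ has mean $O(1/k)$ and variance $O(1/k)$. The variances of $\|u\|^2$ and $\|v\|^2$ are also $O(1/k)$. Moreover, $E\|\hat v\|_4^4$ and $E\|\hat v'\|_4^4$ are at most $3\theta^2$. Hence, with probability at least $9/10$, (6) holds together with

$$\operatorname{err}(u'u'^*)\ge0.81,\qquad \|v\|\le0.4,\qquad \|\hat v\|_4+\|\hat v'\|_4\le C\sqrt\theta.$$

For $0<s\le1/2$, put

$$X=(1-s)\Big(u+\frac v{1-s}\Big)\Big(u+\frac v{1-s}\Big)^*+s\,u'u'^*.$$

Expanding gives $w_X=|\hat x|^2+\frac s{1-s}|\hat v|^2$. Thus $\|\mathcal A(X)-a\|\le Cs\theta$, while $\operatorname{err}(X)\ge0.81s$. Choosing $s=\min(1/2,\eta/C\theta)$ proves (i).

For (ii), take $x'=u'+v'$. Its distance from the line through $x$ is at least $0.9-0.4$. Since $\big||\hat x'|-|\hat x|\big|\le|\hat v|+|\hat v'|$, Hölder's inequality gives $\||\hat x'|^2-|\hat x|^2\|_2\le C\sqrt\theta$. Finally, $x'$ is a fixed permutation of $x$ with some entries conjugated, which gives the last claim. ■

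## IV. Convex Algorithm for Robust Recovery

### A. Semidefinite Relaxation

With a noise tolerance added, the program of [1] is

$$\begin{aligned}&\text{minimize}&&\operatorname{tr}X\\&\text{subject to}&&\|\mathcal A(X)-\tilde a\|\le\eta,\quad X\succeq0.\end{aligned} \tag{7}$$

It involves a $k\times k$ matrix and at most $k^2$ autocorrelation entries. Our bounds hold for all its feasible points, each of which satisfies

$$\|w_X-|\hat x|^2\|_2\le2\eta. \tag{8}$$

### B. Performance Analysis of the Convex Program

We test (8) against the function $2-|\hat x|^2$. The matrix $T(2-|\hat x|^2)$ need not be close to positive semidefinite. However, (8) bounds $w_X$ in $L^2$, so it is enough to control its quadratic form on vectors with $\|\hat h\|_4$ bounded. In this subsection, $h$ is real when $x$ is real.

Define

$$\alpha_d=\sum_sx_s\bar h_{s+d},\qquad \alpha'_t=\sum_sx_sh_{t-s},\qquad \Omega(h)=\sum_d\rho(d)|\alpha_d|^2+\sum_t\rho'(t)|\alpha'_t|^2.$$

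By Parseval's identity, on the event (6),

$$\|\alpha\|=\|\alpha'\|=\|\hat x\hat h\|_2\lesssim\|\hat h\|_4. \tag{9}$$

**Lemma IV.1.** *If $\nu\le c$, then with probability at least $1-C/k$, every $h$ satisfies*

$$\Omega(h)\le\theta|x^*h|^2+(1-\theta)\|h\|^2+C\nu^{1/9}\|\hat h\|_4^2.$$

*Proof:* Normalize $\|\hat h\|_4=1$, so that $\|h\|\le1$, and work on the event (6). Let

$$\sigma^2=\sum_{d\in D}|\alpha_d|^2+\sum_{t\in D'}|\alpha'_t|^2.$$

Outside $D$ and $D'$, the weights $\rho,\rho'$ are at most $\kappa\nu$. Hence (4) and (9) give

$$\Omega(h)\le\theta|x^*h|^2+(1-\theta)\sigma^2+C\nu.$$

It remains to show that $\sigma\le\|h\|+C\nu^{1/9}$.

By duality,

$$\sigma=\sup_{f,f'}\Big|\int\bar{\hat h}\,(f\hat x+f'\bar{\hat x})\Big|,$$

where $f,f'$ are trigonometric polynomials with frequencies in $D,D'$, respectively, and $\|f\|_2^2+\|f'\|_2^2=1$. At the cost of a factor $(1-\nu)^{-1}$, restrict $(f,f')$ to a fixed $\nu$-net of this sphere with at most $(3/\nu)^{4\nu k}$ elements.

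For an element of the net, put $A=\{|f|+|f'|\le\nu^{-1/3}\}$ and $Z=\|1_A(f\hat x+f'\bar{\hat x})\|_2$. Since $k^{-1}\le\nu^3$,

$$EZ^2\le1+\nu^{-2/3}\|K\|_2\le1+C\nu^{5/6}.$$

Also, $Z$ is $\nu^{-1/3}$-Lipschitz in $x$. By (F1), $Z\le1+C\nu^{1/9}$ except with probability $2\exp(-c\nu^{8/9}k)$. For small $\nu$, a union bound makes this hold on the whole net with probability at least $1-C/k$.

The integral over $A$ is then at most $\|h\|+C\nu^{1/9}$. The integral over $A^c$ is at most

$$\|\hat h\|_4\,\|\hat x\|_{12}\,\big\|1_{A^c}(|f|+|f'|)\big\|_{3/2}\lesssim\nu^{1/9}.\qquad■$$

The next lemma is the main step. Its coefficient $1/2$ cannot be lowered, as $h=x$ shows, and any larger coefficient would not suffice below.

**Lemma IV.2.** *If $\nu\le c$, then with probability at least $1-C/k$, every $h$ satisfies*

$$\int(|\hat x|^2-1)|\hat h|^2\le\tfrac12\big(\|h\|^2+\Omega(h)\big)+C_1\nu^{1/6}\|\hat h\|_4^2, \tag{10}$$

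*where $C_1$ depends only on $\kappa$.*

*Proof:* Put $\beta=\nu^{2/3}$. Let $\mathcal B$ be the event that (6) holds and (10) fails for some $h$. Since $\beta^{5/4}k\ge\sqrt k$, it is enough to prove $\Pr(\mathcal B)<\exp(-\beta^{5/4}k)$. Suppose otherwise.

Write $x=P^{1/2}\gamma$, where $P=\operatorname{diag}(p_s)$ and $\gamma$ has i.i.d. Gaussian entries with $E|\gamma_s|^2=1$. For the rest of the proof, draw $\gamma$ conditionally on $\mathcal B$. Choose a violating vector $h=h(x)$ with $\|\hat h\|_4=1$. Taking the first one in a countable dense set makes this choice measurable.

*Step 1: a coupling.* Let $\xi,\xi'$ be independent of each other and of $\gamma$, with i.i.d. Gaussian entries of variance $1/k$ over the same field as $x$. Set

$$g=\sqrt\beta\,h+\xi,\qquad g'=\sqrt\beta\,h+\xi'.$$

Let $m=1$ in the real case and $m=2$ in the complex case. Given $\gamma$, both $g$ and $g'$ are shifted Gaussians. The relative entropy of $(\gamma,g,g')$ with respect to the product of the three unconditioned, unshifted laws is therefore at most

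$$\beta^{5/4}k+m\beta k\,E\|h\|^2.$$

By the chain rule, the same bound holds for the average relative entropy of $\gamma$ given $(g,g')$.

Apply (F2) conditionally on $(g,g')$, noting that the real coordinates have variance $1/m$. We obtain a vector $\gamma_0$ with the unconditioned Gaussian law, independent of $(g,g')$, such that

$$E\|\gamma-\gamma_0\|^2\le2\beta k\big(E\|h\|^2+\beta^{1/4}\big). \tag{11}$$

Put $y=P^{1/2}\gamma_0$ and $z=x-y$. Then $E\|z\|^2\lesssim\beta$.

*Step 2: an identity.* Let

$$F=\operatorname{Re}(\bar{\hat g}\hat g')=\beta|\hat h|^2+\sqrt\beta F_1+F_2,$$

where $F_1=\operatorname{Re}(\bar{\hat h}(\hat\xi+\hat\xi'))$ and $F_2=\operatorname{Re}(\bar{\hat\xi}\hat\xi')$. We have $E[F\mid x]=\beta|\hat h|^2$. On the other hand, $y$ is independent of $F$ and $E|\hat y|^2=1$. Consequently,

$$\beta\,E\int(|\hat x|^2-1)|\hat h|^2=E\int(|\hat x|^2-|\hat y|^2)F=E\operatorname{Re}\int\bar{\hat z}(\hat x+\hat y)F. \tag{12}$$

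We split $(\hat x+\hat y)F$ into $\hat yF$, $\hat xF_2$, $\beta\hat x|\hat h|^2$ and $\sqrt\beta\,\hat xF_1$.

*Step 3: the three small terms.* Write $F[d]$ for the Fourier coefficients of $F$. By independence,

$$E\|T(F)y\|^2\le\frac\kappa k\sum_dr(d)\,E|F[d]|^2.$$

Each coefficient of $F_1$ or $F_2$ has second moment $O(1/k)$, and these second moments sum to $O(1)$. Splitting the sum at $D$, and using $\||\hat h|^2\|_2=1$, gives $E\|T(F)y\|^2\lesssim\beta^2+\nu$.

The coefficients of $\bar{\hat\xi}\hat\xi'$ are independent of $x$ and uncorrelated, with variances $r(d)/k^2$. The same holds for its conjugate. Thus

$$E\|T(F_2)x\|^2\le E\sum_{i,j\in S}|x_j|^2\,\frac{r(i-j)}{k^2}\lesssim\nu.$$

Finally, Hölder's inequality and (6) give

$$E\int|\hat z||\hat x||\hat h|^2\le E\|\hat z\|_3\|\hat x\|_6\lesssim E\|z\|^{1/2}\|\hat z\|_6^{1/2}\lesssim\beta^{1/4}.$$

By Cauchy–Schwarz, these three terms contribute at most $C(\beta^{3/2}+\sqrt{\beta\nu}+\beta^{5/4})\lesssim\beta\nu^{1/6}$ to (12).

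*Step 4: the main term.* It equals

$$\sqrt\beta\,E\operatorname{Re}\,(\gamma-\gamma_0)^*P^{1/2}\Lambda(\hat xF_1)\le\frac{E\|\gamma-\gamma_0\|^2}{4k}+\beta k\,E\|P^{1/2}\Lambda(\hat xF_1)\|^2. \tag{13}$$

With $\zeta=\xi+\xi'$, whose entries have variance $2/k$,

$$\Lambda(\hat xF_1)_s=\frac12\sum_{u\in S}\big(\alpha_{u-s}\zeta_u+\alpha'_{s+u}\bar\zeta_u\big).$$

In the complex case, the last term of (13) is therefore exactly $\frac\beta2E\,\Omega(h)$.

In the real case there is an additional term, at most

$$\beta\,E\sum_{s,u\in S}p_s|\alpha_{u-s}||\alpha'_{s+u}|.$$

By Cauchy–Schwarz and (9), the pairs with $u-s\notin D$ or $s+u\notin D'$ contribute $O(\beta\sqrt\nu)$. Each value of $(u-s,s+u)$ arises from at most eight pairs. The remaining pairs thus contribute at most $C\beta k^{-1}\sqrt{|D||D'|}\lesssim\beta\nu$.

Combining (11)–(13) and dividing by $\beta$, we get

$$E\int(|\hat x|^2-1)|\hat h|^2\le\tfrac12E\big(\|h\|^2+\Omega(h)\big)+C\nu^{1/6},$$

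with $C$ independent of $C_1$. For $C_1>C$ this contradicts the choice of $h$. ■

**Theorem IV.1.** *Let $\theta>0$. With probability at least $1-C/k$, simultaneously for all $\eta\ge0$ and all $\tilde a$ with $\|\tilde a-a\|\le\eta$, every feasible point of (7) satisfies*

$$\operatorname{err}(X)\le\frac C\theta\big(\eta+\varepsilon^{1/27}\big).$$

*Proof:* Work on the event (6). Since $\operatorname{tr}X\le\|x\|^2+2\eta$, we may assume $\nu\le c$. By Lemmas IV.1 and IV.2, for all $h$,

$$\int(2-|\hat x|^2)|\hat h|^2\ge\frac\theta2\operatorname{err}(hh^*)-C\nu^{1/9}\|\hat h\|_4^2. \tag{14}$$

Here we used (6) and $k^{-1/8}\le\nu^{1/9}$ to normalize $x$.

Write $X=\sum_jv_jv_j^*$, and take $h=\sum_j\pm v_j$ with independent uniform signs. Averaging over the signs gives $E\,hh^*=X$ and $E|\hat h|^4\le3w_X^2$. Hence (14) implies

$$\frac\theta2\operatorname{err}(X)\le\int(2-|\hat x|^2)w_X+C\nu^{1/9}\|w_X\|_2.$$

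By (6) and (8), $\|w_X\|_2\lesssim1+\eta$, and the integral is at most

$$2\|x\|^2-\|\hat x\|_4^4+C\eta\lesssim\nu^{1/9}+\eta.\qquad■$$

Consider a sequence of supports, and an estimator that maps the data to a unit vector $\tilde x$. Call it *robust* if, whenever $\eta\to0$, the infimum of $|\tilde x^*x|$ over all admissible $\tilde a$ tends to one in probability.

**Corollary IV.1.** *For i.i.d. entries and any sequence of supports with $\varepsilon\to0$, the following are equivalent.*

*(i) $\liminf\theta>0$.*

*(ii) The leading eigenvector of a solution of (7) is robust.*

*(iii) Some estimator, of arbitrary computational cost, is robust.*

*Proof:* By (5), $k\to\infty$. Under (i), Theorem IV.1 gives $\operatorname{err}(X)\to0$, while $\operatorname{tr}X\to1$. This implies (ii), and (ii) implies (iii).

Suppose $\theta\to0$ along a subsequence, and take $\eta=C\sqrt\theta$ there. By Theorem III.1, with probability at least $9/10$ the data $a$ are admissible for both $x$ and $x'$, and $\operatorname{err}(x'x'^*)\ge1/4$. The two signals have the same law, so a robust estimator would have to align with both. This is impossible, so (iii) fails. ■

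### C. Exact Recovery

We now remove the term $\varepsilon^{1/27}$ under either of the following hypotheses.

- **(C)** The signal is complex and $\varepsilon\le c\,\theta^{12}/\log^{24}k$, with $c$ sufficiently small.
- **(R)** The signal is real, $\theta\ge\tau$, $\varepsilon\le k^{-\tau}$ and $k\ge k_0(\tau,\kappa)$, for some $\tau>0$.

Let $\Phi$ be the matrix whose columns are the truncated shifts and reflections

$$\phi_d=(x_{s-d})_{s\in S}\quad(d\in D),\qquad \phi'_t=(\bar x_{t-s})_{s\in S}\quad(t\in D').$$

In particular, $\phi_0=x$. Let $R$ be diagonal with the corresponding entries $\rho(d),\rho'(t)$. For $i,j\in S$, let $H_{ij}=\sum_{u+v=i+j}x_ux_v$.

**Lemma IV.3.** *For $m\ge\max(1,\log k)$, each of the matrices*

$$\Delta_1=\Phi^*\Phi-R,\qquad \Delta_2=T(|\hat x|^2)-I-\Phi\Phi^*,\qquad \Delta_3=H-2\sum_{d\in D}\phi_d\phi_{-d}^T$$

*satisfies $\|\Delta_l\|_{(m)}\lesssim m\sqrt\nu$.*

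*Proof:* Apart from constants, each entry $(i,j)$ is a sum of products of two signal entries, indexed by $u,v$. The four indices satisfy an equation in which any three determine the fourth. By Lemma VI.1, it suffices to check two things:

- fixing one of $i,j$ and one of $u,v$ leaves at most $\nu k$ nonzero terms;
- the mean has norm $O(\sqrt\nu)$.

For $\Delta_1$, treat its four blocks separately. The other matrix index ranges over $D$ or $D'$, which gives the count. The mean vanishes, except in the mixed blocks in the real case. There its entries are at most $8\kappa/k$, so its norm is $O(\nu)$.

For $\Delta_2$,

$$(\Delta_2+I)_{ij}=\sum_{i+v=j+u}\big[1-1_D(i-u)-1_{D'}(i+v)\big]x_u\bar x_v.$$

Fixing $(i,u)$ or $(j,v)$ fixes $d=i-u=j-v$. If $d\notin D$, there are at most $r(d)\le\nu k$ terms. If $d\in D$, a term is nonzero only when $i+v=j+u\in D'$, which leaves at most $|D'|$ terms. Fixing $(i,v)$ or $(j,u)$ is handled in the same way, with $D$ and $D'$ exchanged. The mean of $\Delta_2$ is diagonal, with entries of size at most $2\kappa\nu$.

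For $\Delta_3$, symmetrizing in $u,v$ gives

$$(\Delta_3)_{ij}=\sum_{u+v=i+j}\big[1-1_D(i-u)-1_D(i-v)\big]x_ux_v,$$

and the same count applies. The mean vanishes in the complex case. In the real case its entries are $O(1/k)$, and at most $\sum_{u\in S}r'(2u)\le9\nu k^2$ of them are nonzero. Its Frobenius norm is therefore $O(\sqrt\nu)$. ■

Put $q=\lceil\log k\rceil$. Define a residual $b$ and a real-linear operator $J$ on $\mathbb C^S$ by

$$b=T(|\hat x|^2)x-2x,\qquad Jh=\Lambda\big(2\hat x\operatorname{Re}(\bar{\hat x}\hat h)\big)=T(|\hat x|^2)h+H\bar h.$$

We will repeatedly use Markov's inequality in the form $\Pr\{\|Y\|>e\|Y\|_{(q)}\}\le1/k$.

**Lemma IV.4.** *Under (C) or (R), with probability at least $1-C/k$ there is $h$ with $Jh=b$ and $\|2\operatorname{Re}(\bar{\hat x}\hat h)\|_q\le\theta/24$.*

*Proof:* *Step 1: a preconditioner.* Let $J'h=Jh+i\operatorname{Im}(x^*h)x$. Both $x^*Jh$ and $x^*b$ are real. Hence $J'h=b$ forces $\operatorname{Im}(x^*h)=0$, and so $Jh=b$.

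Define a real-linear map $M$ on vectors indexed by the columns of $\Phi$. It is the identity on the reflection coordinates. On the shift coordinates,

$$(Mz)_0=3\operatorname{Re}z_0,\qquad (Mz)_d=z_d+2\bar z_{-d}\quad(d\ne0).$$

Then $J'=I+\Phi M\Phi^*+\Delta$, where $\Delta h=\Delta_2h+\Delta_3\bar h$.

For $d\neq0$, the map $I+RM$ acts on $(z_d,\bar z_{-d})$ by the matrix

$$\begin{pmatrix}1+\rho(d)&2\rho(d)\\2\rho(-d)&1+\rho(-d)\end{pmatrix}.$$

Its determinant is at least $1-\rho(d)\rho(-d)\ge\theta$. On the other coordinates, $I+RM$ has an inverse of norm at most one. So $W=M(I+RM)^{-1}$ is deterministic and $\|W\|\lesssim1/\theta$.

Set $Q=I-\Phi W\Phi^*$ and $N=I-J'Q$. Since $M-W-MRW=0$,

$$N=\Phi M\Delta_1W\Phi^*-\Delta Q.$$

Also $b=\Delta_2x+\Phi\Delta_1e_0$, where $e_0$ selects the column $\phi_0$, and $\|\Phi\|^2\le1+\|\Delta_1\|$. Under either hypothesis, $q\sqrt\nu\le1$. Lemma IV.3 and Hölder's inequality give, for $m\le2q+4$,

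$$\|Q\|_{(m)}\lesssim\frac1\theta,\qquad \|b\|_{(m)}\lesssim q\sqrt\nu,\qquad \|N\|_{(m)}\lesssim\frac{q\sqrt\nu}\theta. \tag{15}$$

*Step 2: the series.* Put $h_j=QN^jb$ and $\delta=Cq\sqrt\nu/\theta$. By (15) and Hölder's inequality,

$$\|h_j\|_{(2)}\le\delta^{j+1}\qquad(0\le j\le q). \tag{16}$$

With probability at least $1-C/k$, both $\|N\|$ and $\|Q\|\|b\|$ are $O(\delta)$. On this event, $\|N\|\le1/e$ under (C) and $\|N\|\le k^{-\tau/7}$ under (R). Thus $h=\sum_{j\ge0}h_j$ converges and solves $J'h=b$.

Let $j_0=q$ under (C), and $j_0=\lceil7/\tau\rceil$ under (R). The terms with $j>j_0$ have total norm $O(\delta/k)$. By (3), they contribute $O(\delta)$ to $\|\hat h\|_{2q}$.

*Step 3: the first terms.* Each of $J'$ and $\Phi W\Phi^*$ is a sum of a bounded number of maps of the two forms

$$y\mapsto\Big(\sum_{l+u-v=s}c_{luv}\,y_lx_u\bar x_v\Big)_{s\in S},\qquad y\mapsto\Big(\sum_{u+v-l=s}c_{luv}\,\bar y_lx_ux_v\Big)_{s\in S},$$

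with deterministic coefficients $|c_{luv}|\lesssim1/\theta$. By induction, $h_j$ is a balanced polynomial in the sense of Appendix B, of degree at most $4j+5$ and weight at most $(C/\theta)^{j+1}$.

Under (C), Lemma VI.2 and (16) give $E|\hat h_j(\omega)|^2\le\delta^{2j+2}$ at every $\omega$. By (F4) and Fubini's theorem,

$$\big(E\|\hat h_j\|_{2q}^{2q}\big)^{1/2q}\le(2q)^{2j+5/2}\delta^{j+1}.$$

Hypothesis (C) makes $\delta$ an arbitrarily small multiple of $\theta/q^3$. The sum over $j\le j_0$ is then $O(q^{5/2}\delta)$, an arbitrarily small multiple of $\theta/\sqrt q$.

Under (R), Lemma VI.2 gives $E|\hat h_j(\omega)|^2\le\delta^2+C_\tau\nu$ for $j\le j_0$. The corresponding sum is at most $C_\tau q^{2j_0+3}(\delta+\sqrt\nu)\le k^{-\tau/7}$ for large $k$.

In both cases, with probability at least $1-C/k$, $\|\hat h\|_{2q}$ is an arbitrarily small multiple of $\theta/\sqrt q$, and $\|\hat x\|_{2q}\lesssim\sqrt q$. Hölder's inequality finishes the proof. ■

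**Theorem IV.2.** *Assume (C) or (R). With probability at least $1-C/k$, simultaneously for all $\eta\ge0$ and all $\tilde a$ with $\|\tilde a-a\|\le\eta$, every feasible point of (7) satisfies*

$$\operatorname{err}(X)\le C\eta/\theta.$$

*In particular, $xx^*$ is the only feasible point when $\eta=0$.*

*Proof:* Take $h$ from Lemma IV.4, and put

$$\lambda=2-|\hat x|^2+2\operatorname{Re}(\bar{\hat x}\hat h).$$

Then $T(\lambda)x=-b+Jh=0$. With the stated probability, (6) holds and $\|\Delta_1\|,\|\Delta_2\|\le\theta/8$. Hence $\|\lambda\|_2\le C$, and by (3),

$$T(\lambda)\succeq(1-\theta/4)I-\Phi\Phi^*.$$

The Gram matrix of the columns of $\Phi$ other than $\phi_0=x$ has norm at most $1-\theta+\theta/8$. So $y^*T(\lambda)y\ge\frac\theta2\|y\|^2$ for all $y\perp x$. Since $T(\lambda)$ is Hermitian and annihilates $x$,

$$\frac\theta2\operatorname{err}(X)\le\operatorname{tr}(T(\lambda)X)=\int\lambda\,(w_X-|\hat x|^2)\le C\eta.\qquad■$$

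## V. Examples and Limits

In this section the entries of $x$ are i.i.d.

*Extended sources.* Let $A\subset\mathbb Z$ be a Sidon set of $m\ge4$ points, and let $S=4wA+\{0,\dots,w-1\}$ with $w\ge2$. This describes $m$ objects of width $w$. A unit shift keeps a fraction $1-1/w$ of $S$ inside $S$, and direct counting gives $\theta=1/w$ and $\varepsilon\le2/m$.

For $w\ge3$, the unique-difference graph of [1] has isolated vertices. Nevertheless, for fixed $w$ and large $m$, Theorem IV.2 gives exact recovery of real and complex signals. Together with Theorem III.1, it shows that the worst feasible error is of order $w\eta$ for $\eta\le1/w$.

*A fractal support.* Let $S\subset\mathbb Z^2$ consist of the points $\sum_{j<m}3^jb_j$ with $b_j\in\{(0,0),(1,0),(0,1)\}$. Counting digit by digit gives $\varepsilon=(5/9)^m$ and, for $m\ge3$, $\theta=2/3$. Theorem IV.2 again applies for large $m$.

*Random supports.* For a uniform $k$-subset of $\mathbb Z_n$, counting additive quadruples gives $E\varepsilon\lesssim k/n+1/k$. In the model of [1], small energy therefore corresponds to small density, not to $k\ll\sqrt n$.

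Some hypothesis besides a gap is needed. A random subset of $\mathbb Z_n$ of density $2/3$ has $\theta\approx1/3$, but a complex signal on it has more real parameters than there are measurements. The next result shows that a small constant energy does not guarantee exactness either. So the second term in Theorem IV.1 cannot simply be deleted.

**Proposition V.1.** *For every integer $\ell\ge12$, there are supports in cyclic groups, with $k\to\infty$, $\theta\ge1-6/\ell$ and $\varepsilon\le6/\ell$, such that the following holds for complex signals. With probability tending to one, the noiseless program has a minimizer other than $xx^*$.*

*Proof:* Let $G=\mathbb Z_n\times\mathbb Z_{\ell^4}$, with $n$ a large prime. Let $B\subset\mathbb Z_{\ell^4}$ consist of $0,\dots,\ell^2-1$ and the multiples of $\ell^2$. Then $|B|\le2\ell^2$ and $B-B=\mathbb Z_{\ell^4}$.

Let $S$ contain $\mathbb Z_n\times B$, and each other point independently with probability $1/\ell$. By concentration and a union bound, we can fix $S$ so that:

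- $k\ge(1-o(1))\ell^3n$;
- $r(d),r'(t)\le(5+o(1))\ell^2n$ for all $d\ne0$ and all $t$;
- each fiber $\{u:(u,b)\in S\}$ has density $1$ or $1/\ell+o(1)$, and its nontrivial Fourier sums are $o(n)$.

The first two properties give the bounds on $\theta$ and $\varepsilon$.

The map $Z\mapsto w_Z$ sends Hermitian matrices on $B$ onto all real functions on the characters of $\mathbb Z_{\ell^4}$. The positive definite matrices therefore map onto a nonempty open cone $\mathcal C$.

For any fixed number of distinct characters $\omega$ of $\mathbb Z_n$, the third property shows that the vectors $\hat x(\omega,\cdot)$ converge to independent copies of a nondegenerate Gaussian vector. So, with probability tending to one, $\operatorname{Re}\hat x(\omega,\cdot)\in\mathcal C$ for some $\omega$.

For this $\omega$ and small $t>0$, choose $Z\succ0$ with $w_Z=2t\operatorname{Re}\hat x(\omega,\cdot)-t^2$. Let $f=(\overline{\omega(u)}/n)_{u\in\mathbb Z_n}$ and $h=f\otimes e_0$. The transform of $f$ is the indicator of $\omega$, so

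$$X=(x-th)(x-th)^*+ff^*\otimes Z$$

satisfies $w_X=|\hat x|^2$. It has rank at least two, and all noiseless feasible points have the same trace. ■

The exponents $1/27$, $12$ and $24$ have not been optimized. The upper bounds do not cover non-Gaussian signals or supports of large energy, such as dense subsets of a planar box. For supports in $\mathbb Z^d$, we do not know whether a gap alone suffices for robust recovery by some estimator.

## VI. Appendix

### A. A Bound for Quadratic Gaussian Matrices

The proof below is the standard iteration of (F3), which goes back to [17].

**Lemma VI.1.** *Let $Y$ have at most $k$ rows and columns, with $Y_{ij}=\sum_{u,v\in S}c_{ijuv}x_ux_v$ and $|c_{ijuv}|\le1$. Either signal factor may be conjugated throughout. Suppose that, among the nonzero coefficients, any three indices determine the fourth, and that fixing one of $i,j$ and one of $u,v$ leaves at most $\nu k$ terms. Then $\|Y-EY\|_{(m)}\lesssim m\sqrt\nu$ for $m\ge\max(1,\log k)$.*

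*Proof:* Write $Y=B(x,x)$ with $B$ real-bilinear, and let $x'$ be an independent copy of $x$. The vectors $y=(x+x')/\sqrt2$ and $y'=(x-x')/\sqrt2$ are independent copies of $x$, and

$$B(x,x)-B(x',x')=B(y,y')+B(y',y).$$

Jensen's inequality gives $\|Y-EY\|_{(m)}\le2\|B(x,x')\|_{(m)}$.

Separate real and imaginary parts and standardize the variables. The coefficients are now $O(1/k)$, with no new nonzero entries. Applying (F3) first in $x$ and then in $x'$ bounds the norm by $Cm$ times the largest norm of four matrices formed from these coefficients. Their row and column indices are

$$(i\mid j,u,v),\qquad(i,u\mid j,v),\qquad(i,v\mid j,u),\qquad(i,u,v\mid j).$$

A matrix with entries bounded by $C/k$, at most $n_1$ nonzero entries per row and at most $n_2$ per column has norm at most $C\sqrt{n_1n_2}/k$. In the first and last cases $n_1n_2\le\nu k^2$. In the other two, $n_1n_2\le\nu^2k^2$. ■

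### B. Fourier Variance of Balanced Polynomials

Write $x_u^{[1]}=x_u$ and $x_u^{[-1]}=\bar x_u$. A vector $\psi(x)\in\mathbb C^S$ is a *balanced polynomial* of degree at most $m$ if it is a finite sum of terms

$$\Big(\sum_{u\in S^l:\ \sum_i\sigma_iu_i=s}c(u)\prod_{i=1}^lx_{u_i}^{[\sigma_i]}\Big)_{s\in S},$$

where $l\le m$, $\sigma_i=\pm1$ and $\sum_i\sigma_i=1$. Its *weight* is the sum of $\max|c|$ over these terms.

**Lemma VI.2.** *Let $\psi$ be balanced, of degree at most $m$ and weight $L$. At every $\omega$, $E|\hat\psi(\omega)|^2=E\|\psi\|^2$ in the complex case, and $E|\hat\psi(\omega)|^2\le E\|\psi\|^2+C_mL^2\nu$ in the real case.*

*Proof:* In the complex case, replacing $x_u$ by $\omega(u)x_u$ preserves the law of $x$ and multiplies $\psi_s$ by $\omega(s)$. So distinct entries of $\psi$ are orthogonal.

In the real case we bound $\sum_{s\ne s'}|E\psi_s\bar\psi_{s'}|$ by Wick's formula. Fix a term from each factor and a pairing of their variables. Give each pair an independent random index with law $(p_u)$. Then $s$ and $s'$ become linear combinations of these indices, with coefficients in $\{0,\pm1,\pm2\}$ that sum to one. Apart from the two factors $\max|c|$, the pairing contributes at most

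$$\Pr\{s\in S,\ s'\in S,\ s\ne s'\}.$$

Both terms have odd degree, so some pair joins them. Its index $u$ has coefficient $\pm1$ in both $s$ and $s'$. If no other index has a nonzero coefficient in either, then $s=s'=u$ and the contribution is zero.

Otherwise, one of $s,s'$ has the form $\pm u+jv+t$, where $j\in\{\pm1,\pm2\}$, $v$ is another index, and $t$ depends only on the remaining indices. Given $v$ and $t$, it lies in $S$ for $r(jv+t)$ or $r'(jv+t)$ values of $u$, according to the sign. This number exceeds $\nu k$ for at most $8\nu k$ values of $v$. The probability is therefore at most $9\kappa^2\nu$. Summing over terms and pairings proves the claim. ■
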